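# Noisy EXTRA with Amplitude Feedback for Non-convex Optimization — Summable Negative Curvature and Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a noisy version of **EXTRA** over a fixed undirected network, in which the noise amplitude is fed back from the agents' recent steps. The recursion is time-invariant and uses no target accuracy, confidence level or horizon. The local objectives have Lipschitz gradients and Hessians, their average is bounded below, and the step-size and noise gain are small constants. We prove that, with high probability, the fourth power of the truncated negative curvature is summable along the entire infinite trajectory, up to logarithmic weights, with the same bound as the squared gradient. Hence, simultaneously for all $\epsilon$ below an explicit threshold, only $\tilde O(\epsilon^{-2})$ iterates of the whole run fail to be $\epsilon$-second-order stationary, with polylogarithmic dependence on dimension. If a local Polyak–Łojasiewicz condition holds around approximate second-order stationary points, all agents converge exactly and linearly to a common local minimizer after an explicit transient. For constant-step gradient descent, no noise law independent of the objective gives such a uniform count, and noise with a prescribed geometric decay can need exponential time.

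## I. Introduction

Many tasks in networked learning and control require $m$ agents to minimize
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n.$$
Agent $i$ can evaluate only $\nabla f_i$ and can communicate only with its neighbors in an undirected graph. When $f$ is non-convex, the agents should agree on a local minimizer without spending long near saddle points.

Qin, Cantoni and Pu [1] add Gaussian noise to distributed gradient descent (**DGD**) [2] with step-size $\alpha$. They assume strict saddles, bounded gradient disagreement and a local regularity condition. They show that, after $O(\alpha^{-14})$ iterations, every agent is $O(\sqrt\alpha)$-close to the set of local minimizers with high probability. Their step-size, noise level and horizon all depend on the desired accuracy and confidence. Behind this dependence lies a conflict. Persistent noise keeps the agents away from the minimizer and from each other, while decaying noise may be gone by the time a saddle is met.

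At first order there is no such conflict. Gradient descent with a small constant step satisfies
$$\sum_{k\ge0}|\nabla f(x^k)|^2\le 2(f(x^0)-\inf f)/\alpha,$$
and this one inequality covers every accuracy and the whole run. We ask whether a distributed recursion that only evaluates gradients can satisfy a second-order counterpart.

We show that the following recursion does. Agent $i$, with neighborhood $\mathcal N_i\ni i$, performs
$$
\begin{aligned}
r_i^k&=x_i^k-\textstyle\sum_j w_{ij}x_j^k+\alpha\nabla f_i(x_i^k)+z_i^k,\\
x_i^{k+1}&=x_i^k-r_i^k+s_i^k\xi_i^k,\\
z_i^{k+1}&=z_i^k+\tfrac12\big(x_i^k-\textstyle\sum_j w_{ij}x_j^k\big),\\
s_i^{k+1}&=\max\big\{\varphi(|r_i^k|),\ (1-g)\max_{j\in\mathcal N_i}s_j^k\big\},
\end{aligned}\tag{1}
$$
from $x_i^0=x^0$, $z_i^0=0$ and $s_i^0=\nu\ell$, where
$$\varphi(t)=\nu\min\{t,\ t^2/\ell\}.$$
Here $g$ is a lower bound on the spectral gap, $\nu$ is a gain, $\ell>0$ is an arbitrary unit of length, and $\xi_i^k$ is bounded local noise. Without noise, (1) is **EXTRA** [3]. We call it feedback-noise EXTRA (**FN-EXTRA**). In each iteration an agent evaluates one gradient and broadcasts one vector and one scalar.

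The idea is that negative curvature can only appear if the iterates move, and any movement leaves enough noise behind to expose it. Near a minimizer the movement dies out, and the noise dies out with it.

### A. Main contributions

Let $L$ and $\rho$ be the Lipschitz constants of the local gradients and Hessians. Take $\alpha$ to be a small multiple of $g/L$, and take $\nu$ at most a small multiple of $g^2/m$.

- We prove a second-order summability inequality for the infinite trajectory (Theorem III.1). With high probability, for all $\epsilon$ below a network-dependent threshold, the total number of iterates that are not $\epsilon$-second-order stationary is $O(L\Delta\Lambda^2/(g\epsilon^2))$ on average over the agents. Here $\Lambda$ is logarithmic in all parameters and $\Delta$ is an initial gap, defined in (3). Up to $\Lambda^2$, this is the first-order bound.
- Under a local Polyak–Łojasiewicz condition on $f$ alone, the same recursion converges exactly and linearly to a common local minimizer after an explicit transient (Theorem III.2). This covers every objective allowed in the local-minimizer theorem of [1], and needs neither bounded gradient disagreement nor local convexity of the $f_i$.
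- We show that the feedback cannot be replaced by a noise schedule, already for one agent with a constant step-size (Theorem III.3).

### B. Related work

Under suitable conditions, randomly initialized gradient tracking, primal–dual methods and **EXTRA** avoid strict saddles almost surely [4]–[6]. Asymptotic avoidance is also known for stochastic methods whose noise may vanish [7]. These results do not bound the escape time, which can be exponential for gradient descent [8].

Perturbed gradient descent has polynomial escape time [9]. It finds an $\epsilon$-second-order stationary point in $O(\epsilon^{-2}\log^4(n/\epsilon))$ iterations [10], and a separate noise-free phase then gives local linear convergence. With acceleration and an explicit search for negative curvature, the bound improves to order $\epsilon^{-7/4}$ times a single logarithm [11]. These methods are tuned to $\epsilon$, and their guarantees concern a finite run. Bounds on sums of negative curvature are familiar for methods that compute it, such as cubic regularization [12].

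Over networks, finite-time guarantees are available for diffusion [13], for a two-stage perturbed gradient-tracking method with linear dependence on dimension [14], for variance-reduced tracking [15], and in [1]. They are also stated for a prescribed accuracy. The schemes in [16], [17] use diminishing step-sizes. We know of no earlier counterpart of Theorem III.1 for a time-invariant noisy gradient recursion, even when $m=1$. We do not improve the accelerated bounds for the *first* visit to a second-order stationary point.

Several tools are borrowed. The argument that compares two coupled runs and bounds the volume of a thin set is from [10]. Our potential, a Lagrangian plus a quadratic form in the residual, follows the pattern of [18]. The length estimate in Theorem III.2 is the standard Łojasiewicz argument [19]. The chain of saddles in Section V is modeled on [8].

### C. Paper Organization

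Section II gives the assumptions and a lifted form of (1). Section III states the results and derives the two convergence theorems from three lemmas, which are proved in Section IV. Section V constructs the examples behind Theorem III.3, and Section VI concludes.

### D. Notation

The Euclidean norm is $|\cdot|$. For stacked vectors $\mathbf x=(x_1,\dots,x_m)$ we use the averaged inner product $\langle\mathbf x,\mathbf x'\rangle=\frac1m\sum_i x_i^\top x_i'$ and its norm $\|\cdot\|$. We write $\bar x=\frac1m\sum_ix_i$ and $\mathbf x^\perp=\mathbf x-\mathbf 1\otimes\bar x$. Matrices of size $m\times m$ act blockwise, $A^+$ is the pseudoinverse, and $\|y\|_P^2=\langle y,Py\rangle$. The $\sigma$-field generated by the noise before time $t$ is $\mathcal F_t$.

The symbols $C$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on the small absolute constant $c_0$ in (2), which is chosen last.

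## II. Assumptions and Preliminary Results

### A. Definitions and Assumptions

**Assumption II.1 (Lipschitz continuity).** Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, where $L,\rho>0$. Moreover, $\inf f>-\infty$.

**Assumption II.2 (Mixing matrix).** The matrix $W=(w_{ij})$ is symmetric, $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$, and $w_{ij}=0$ for $j\notin\mathcal N_i$. Its eigenvalues on $\mathbf 1^\perp$ are at most $1-g$, where $0<g\le1/2$.

**Assumption II.3 (Random perturbation).** The $\xi_i^k$ are independent and uniform on $[-n^{-1/2},n^{-1/2}]^n$. In particular, $|\xi_i^k|\le1$.

**Definition II.1.** A point $x$ is an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) if $|\nabla f(x)|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

The next assumption is used only in Theorem III.2.

**Assumption II.4 (Local Polyak–Łojasiewicz condition).** There are $\epsilon_0,R_0>0$ and $\mu\in(0,L]$ with the following property. For every $\epsilon_0$-SOSP $x$ there is a number $f_*$ such that
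$$0\le f(x')-f_*\le\frac{|\nabla f(x')|^2}{2\mu}\qquad\text{whenever }|x'-x|\le R_0.$$

**Remark 1.** Assumption II.4 allows non-isolated minimizers. It also follows from two of the assumptions in [1]: that $|\nabla f|$ is coercive, and that $\lambda_{\min}(\nabla^2f)\ne0$ at stationary points. Indeed, by compactness there are then $\mu,\epsilon_0>0$ such that $\nabla^2f\succeq2\mu I$ at every $\epsilon_0$-SOSP. So $f$ is $\mu$-strongly convex on the surrounding ball of radius $R_0=\mu/\rho$, and we can take $f_*$ to be its minimum there.

The parameters of (1) satisfy
$$0<\alpha\le c_0g/L,\qquad 0<\nu\le c_0g^2/m,\qquad \ell>0.\tag{2}$$
The following quantities appear only in the analysis:
$$
\begin{aligned}
\Delta&=f(x^0)-\inf f+\frac1{mL}\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2+\frac{\nu^2\ell^2}{\alpha g^3},\\
\gamma_0&=\min\{gL/m,\ \alpha\rho^2\ell^2\},\\
X(\gamma)&=\frac{n(1+\rho^2\Delta/\gamma^3)}{p\,\nu\,\alpha\gamma},\qquad \Lambda(\gamma)=\ln X(\gamma).
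\end{aligned}\tag{3}
$$
Here $p\in(0,1)$ is a failure probability and $0<\gamma\le\gamma_0$. The last term of $\Delta$ can be made negligible by reducing $\nu$, at a logarithmic cost. The function $\Lambda$ is decreasing, and
$$\alpha\gamma\le c_0g^2/m,\qquad \gamma\le\rho\ell,\qquad 1\le\Lambda(\gamma/2)\le2\Lambda(\gamma).\tag{4}$$

### B. The Lifted Recursion

Let $F(\mathbf x)=\frac1m\sum_if_i(x_i)$. In our inner product, $\nabla F=(\nabla f_i(x_i))_i$ and $\nabla^2F$ is block diagonal. Put $D=(I-W)/2$ and $B=D^{1/2}$.

Since $\bar z^k=0$, we can write $\mathbf z^k=B\boldsymbol\zeta^k$ with $\bar\zeta^k=0$. The state is $y=(\mathbf x,\boldsymbol\zeta)$, with $\bar\zeta=0$ and $\|y\|^2=\|\mathbf x\|^2+\|\boldsymbol\zeta\|^2$. With $\mathbf n^k=(s_i^k\xi_i^k)_i$, recursion (1) reads
$$y^{k+1}=y^k-R(y^k)+(\mathbf n^k,0),$$
where
$$R(y)=(\mathbf r,-B\mathbf x),\qquad \mathbf r=2D\mathbf x+\alpha\nabla F(\mathbf x)+B\boldsymbol\zeta.$$
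Let $\Sigma=\operatorname{diag}(I,-I)$. Then $\Sigma R=\nabla\mathcal L$ for
$$\mathcal L(y)=\alpha F(\mathbf x)+\langle\mathbf x,D\mathbf x\rangle+\langle B\boldsymbol\zeta,\mathbf x\rangle.$$
Up to scaling, $\mathcal L$ is the auxiliary function $Q_\alpha$ of [1] plus a multiplier term.

Call $H$ *admissible* if it is symmetric, block diagonal and $\|H\|\le L$. For such $H$, set
$$M_H=\begin{pmatrix}2D+\alpha H&B\\-B&0\end{pmatrix},\qquad A_H=I-M_H.$$
The matrix $\Sigma M_H$ is symmetric. Also $R(y)-R(y')=M_H(y-y')$, where $H$ is the average of $\nabla^2F$ on the segment from $\mathbf x'$ to $\mathbf x$.

The state space is the orthogonal sum of the consensus subspace $\{(\mathbf 1\otimes u,0)\}$ and one subspace for each positive eigenvalue $\beta$ of $B$. The latter consists of the pairs whose two components lie in that eigenspace. These eigenvalues satisfy $g/2\le\beta^2\le1/2$. Define $P=0$ on the consensus subspace, and
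$$P=\frac{20}{\beta^2}E_\beta,\qquad E_\beta=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}$$
on the others. Since $\frac14I\preceq E_\beta\preceq2I$, we have $P\succeq0$ and $\|P\|\le80/g$.

**Lemma II.1.** Let $H,H'$ be admissible and $0\le\kappa\le\alpha L$. Then $\|A_H\|\le2$, $\|M_H+\kappa I\|\le2$, and
$$(2+\kappa)\Sigma-\Sigma M_{H'}+(1+\kappa)^2P-A_H^\top PA_H\succeq\tfrac32I,\tag{5}$$
$$\Sigma+PM_H+M_H^\top P\succeq\tfrac12I.\tag{6}$$

*Proof.* The diagonal parts of $M_0$ and $A_0$ have norm at most $1$, and their off-diagonal parts have norm at most $1/\sqrt2$. This gives the norm bounds.

First take $H=H'=0$ and $\kappa=0$. On the consensus subspace, the left sides of (5) and (6) are $2I$ and $I$. On the subspace of $\beta$,
$$A_0=\begin{pmatrix}1-2\beta^2&-\beta\\\beta&1\end{pmatrix},\qquad A_0^\top E_\beta A_0=(1-\beta^2)E_\beta.$$
Hence $P-A_0^\top PA_0=20E_\beta\succeq5I$ there. We also have $2\Sigma-\Sigma M_0\succeq-3I$, and
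$$PM_0+M_0^\top P=P-A_0^\top PA_0+M_0^\top PM_0\succeq5I.$$
So the two left sides are at least $2I$ and $I$ on the whole space. Restoring $H,H',\kappa$ lowers them by at most $C\alpha L/g\le Cc_0$. ∎

We use the abbreviations
$$\sigma_k=\max_is_i^k,\qquad a_k=\|\mathbf r^k\|+\sigma_k,\qquad d_k^2=\|R(y^k)\|^2+\sigma_k^2/g^2,$$
$$\lambda_k=\lambda_{\min}\Big(\frac1m\sum_i\nabla^2f_i(x_i^k)\Big).$$
They satisfy
$$\|\mathbf x^{k+1}-\mathbf x^k\|\le a_k\le2d_k,\qquad|\lambda_{k+1}-\lambda_k|\le\rho a_k,$$
and $\lambda_k$ differs from $\lambda_{\min}(\nabla^2f(\bar x^k))$ by at most $\rho\|(\mathbf x^k)^\perp\|$.

### C. Other Useful Preliminary Results

**Proposition II.1 (Spreading of the amplitude).** There is an integer $t_0\le1+(\ln m)/g$ such that, for all $k$,
$$\min_is_i^{k+1+t_0}\ge\frac{\varphi(a_k/2)}{2m}.$$

*Proof.* Let $t_0\ge1$ be the least integer with $(1-g)^{t_0}<1/m$. Then $(1-g)^{t_0}\ge1/(2m)$. Every entry of $W^{t_0}$ is at least $1/m-(1-g)^{t_0}>0$, so any two agents are at most $t_0$ hops apart. Therefore $\min_is_i^{k+1+t_0}\ge\sigma_{k+1}/(2m)$. Finally, either $\max_i|r_i^k|\ge a_k/2$ or $\sigma_k\ge a_k/2$. In both cases $\sigma_{k+1}\ge\varphi(a_k/2)$. ∎

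**Proposition II.2 (Thin sets).** Let $Y$ be uniform on a box whose half-widths are at least $w$, and let $\pi\ne0$. Suppose that $Z$ is a Borel subset of the box and that $u,u+\theta\pi\in Z$ implies $|\theta|\le\theta_0$. Then $\mathbb P[Y\in Z]\le\theta_0|\pi|_1/(2w)$.

*Proof.* By Fubini's theorem, the volume of $Z$ is at most $\theta_0|\pi|$ times the area of the projection of the box onto $\pi^\perp$. For half-widths $w_l$, that area is the volume of the box times $\sum_l|\pi_l|/(2w_l|\pi|)$. ∎

**Proposition II.3 (Hardy–Littlewood [20]).** For a nonnegative sequence $(a_k)_{k\ge0}$, let $a_k^*=\max_{1\le T\le k+1}\frac1T\sum_{j=k-T+1}^ka_j$. Then $\sum_k(a_k^*)^2\le C\sum_ka_k^2$.

## III. Main Results

Assumptions II.1–II.3 and condition (2) are in force in Lemmas III.1–III.3. The first lemma holds for every realization of the noise.

**Lemma III.1 (Descent).** There is a sequence $\Psi_k$ with $\Psi_0\le\alpha\inf f+C\alpha\Delta$ and
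$$\Psi_{k+1}\le\Psi_k-d_k^2/4,\qquad\|(\mathbf x^k)^\perp\|^2\le\Psi_k-\alpha f(\bar x^k)\le Cd_k^2/g.\tag{7}$$
Consequently, $\sum_kd_k^2\le C\alpha\Delta$ and $f(\bar x^k)\le\inf f+C\Delta$. Moreover,
$$\|(\mathbf x^k)^\perp\|^2\le2d_k^2/g,\qquad|\nabla f(\bar x^k)|\le2d_k/\alpha,\qquad d_{k+1}\le Cd_k.\tag{8}$$

The second lemma says that a noisy network is unlikely to stay still under negative curvature. The allowed path length $h$ does not shrink with the length $\tau$ of the window. This is what permits an infinite horizon.

**Lemma III.2 (Escape).** Let $0<\gamma\le\gamma_0$, $h=\gamma/(200\rho)$, $s>0$, $t\ge0$ and $\tau\ge2$. On the event $\{\lambda_t\le-\gamma/2,\ \min_is_i^t\ge s\}$,
$$\mathbb P\Big[\sum_{k=t}^{t+\tau}a_k\le h\ \Big|\ \mathcal F_t\Big]\le\frac{Cmnh}{s\sqrt{g\alpha\gamma}}\,e^{-\alpha\gamma\tau/10}.$$

The third lemma removes the hypothesis on the amplitude and is uniform in time and in scale.

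**Lemma III.3 (Curvature implies recent motion).** There is an absolute constant $C_*\ge1$ such that, with $T(\gamma)=\lceil C_*\Lambda(\gamma)/(\alpha\gamma)\rceil$, the following holds with probability at least $1-p$. For all $\gamma\in(0,\gamma_0]$ and all $k\ge T(\gamma)$,
$$\lambda_k\le-\gamma\quad\Longrightarrow\quad\sum_{j=k-T(\gamma)+1}^ka_j\ge\frac{\gamma}{800\rho}.$$

Define the truncated negative curvature
$$\hat\gamma_k=\min\big\{\gamma_0,\ \max\{0,-\lambda_{\min}(\nabla^2f(\bar x^k))\}\big\}.$$
Let $\mathcal K_i(\epsilon)$ be the set of all $k\ge0$ for which $x_i^k$ is not an $\epsilon$-SOSP or $|x_i^k-\bar x^k|>\epsilon/L$.

**Theorem III.1.** Let Assumptions II.1–II.3 and (2) hold, and let $p\in(0,1)$. With probability at least $1-p$, **FN-EXTRA** satisfies
$$\sum_{k=0}^\infty\left(|\nabla f(\bar x^k)|^2+L^2\|(\mathbf x^k)^\perp\|^2+\frac{\hat\gamma_k^4}{\rho^2\Lambda(\hat\gamma_k)^2}\right)\le\frac{C\Delta}{\alpha},\tag{9}$$
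where the last term is zero when $\hat\gamma_k=0$. On the same event, for every $0<\epsilon\le\gamma_0^2/\rho$ and with $\Lambda=\Lambda(\sqrt{\rho\epsilon})$,
$$\frac1m\sum_i\#\mathcal K_i(\epsilon)\le\frac{C\Lambda^2\Delta}{\alpha\epsilon^2},\qquad\#\bigcup_i\mathcal K_i(\epsilon)\le C\Big(\frac{\Lambda^2}\alpha+mL\Big)\frac{\Delta}{\epsilon^2}.\tag{10}$$

*Proof.* The first two terms in (9) are bounded by (8), (2) and $\sum_kd_k^2\le C\alpha\Delta$. For the third, work on the event of Lemma III.3 and split the indices with $\hat\gamma_k>0$ into three classes.

i) Suppose $\rho\|(\mathbf x^k)^\perp\|\ge\hat\gamma_k/2$. Since $\hat\gamma_k\le L$, we have $\hat\gamma_k^4/\rho^2\le4L^2\|(\mathbf x^k)^\perp\|^2$, which is already controlled.

ii) Suppose i) fails and $k\ge T(\hat\gamma_k/2)$. Then $\lambda_k\le-\hat\gamma_k/2$, so Lemma III.3 and (4) give
$$a_k^*\ge\frac{\hat\gamma_k}{1600\rho\,T(\hat\gamma_k/2)}\ge\frac{c\,\alpha\hat\gamma_k^2}{\rho\Lambda(\hat\gamma_k)}.$$
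By Proposition II.3, these indices contribute at most $C\alpha^{-2}\sum_ka_k^2\le C\Delta/\alpha$.

iii) Suppose $k<T(\hat\gamma_k/2)$. A step of length $2\hat\gamma_k/\rho$ from $\bar x^k$ along a lowest eigenvector, with the appropriate sign, decreases $f$ by at least $2\hat\gamma_k^3/(3\rho^2)$. Hence $\hat\gamma_k^3\le C\rho^2\Delta$. For $\gamma=2^{-l}\gamma_0$, at most $T(\gamma/4)\le C\Lambda(\gamma)/(\alpha\gamma)$ indices of this class have $\hat\gamma_k\in(\gamma/2,\gamma]$. Together they contribute at most $C\gamma^3/(\alpha\rho^2)$. Summing over the levels with $\gamma^3\le C\rho^2\Delta$ gives $C\Delta/\alpha$, which proves (9).

Now put $\gamma=\sqrt{\rho\epsilon}\le L$. The Lipschitz conditions show that $k\notin\mathcal K_i(\epsilon)$ whenever
$$|\nabla f(\bar x^k)|\le\epsilon/2,\qquad\hat\gamma_k<\gamma/2,\qquad|x_i^k-\bar x^k|\le\epsilon/(2L).$$
Counting the violations of each condition by (9) gives the first bound in (10). For the second, (8) gives $\max_i|x_i^k-\bar x^k|^2\le2md_k^2/g$. So the third condition fails for some agent at no more than $CmL^2\alpha\Delta/(g\epsilon^2)\le CmL\Delta/\epsilon^2$ indices. ∎

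**Remark 2.** The recursion does not depend on $p$. Thus, almost surely, the disagreement, the gradient and the negative curvature all tend to zero. Every limit point is an exact, consensual second-order stationary point. This needs no strict saddle assumption and does not require the sequence to converge.

**Remark 3.** With $\alpha=c_0g/L$, the averaged count in (10) is $O(L\Delta\Lambda^2/(g\epsilon^2))$. The dependence on $g$ improves with the usual Chebyshev device [21]. Replace $W$ by
$$\big(\mathsf T_q(W/(1-g))/\mathsf T_q(1/(1-g))\big)^2,$$
where $\mathsf T_q$ is the Chebyshev polynomial of a suitable degree $q=O(g^{-1/2})$. This matrix satisfies Assumption II.2 with gap $1/2$ on the $2q$-hop graph. The averaged count becomes $O(L\Delta\Lambda^2/\epsilon^2)$, with $O(g^{-1/2})$ communication rounds per iteration.

The next theorem controls every iterate after a transient.

**Theorem III.2.** Let Assumptions II.1–II.4 and (2) hold, and put $\epsilon_1=\min\{\epsilon_0,\mu R_0,\gamma_0^2/\rho\}$. With probability at least $1-p$, there are a local minimizer $x^\star$ of $f$ and an index
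$$K\le\frac{C\Delta\,\Lambda(\sqrt{\rho\epsilon_1})^2}{\alpha\epsilon_1^2}$$
such that
$$|x_i^k-x^\star|\le\sqrt m\,R_0\,(1-c\alpha\mu)^{k-K}\qquad\text{for all }i\text{ and all }k\ge K.$$

*Proof.* Let $c_1$ be a small absolute constant. Let $K$ be the first index with $d_K\le c_1\alpha\epsilon_1$ and $\hat\gamma_K<\sqrt{\rho\epsilon_1}$. Lemma III.1 and (9) give the bound on $K$. By (8), $\bar x^K$ is an $\epsilon_0$-SOSP.

Let $\mathcal B$ be the ball of radius $R_0$ about $\bar x^K$, take $f_*$ from Assumption II.4, and set $V_k=\Psi_k-\alpha f_*$. Whenever $\bar x^k\in\mathcal B$, (7), (8) and $\alpha\mu\le g$ give
$$\|(\mathbf x^k)^\perp\|^2\le V_k\le Cd_k^2/(\alpha\mu).\tag{11}$$
If $\bar x^l,\bar x^{l+1}\in\mathcal B$, then (7) and (11) imply
$$\sqrt{V_l}-\sqrt{V_{l+1}}\ge\frac{d_l^2}{8\sqrt{V_l}}\ge c\sqrt{\alpha\mu}\,d_l.\tag{12}$$
The outer inequality also holds when $V_l=0$, because then $d_l=0$.

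Suppose $\bar x^K,\dots,\bar x^k\in\mathcal B$. Sum (12) over $K\le l<k$, and use $d_k\le Cd_{k-1}$ if $k>K$. This gives
$$|\bar x^{k+1}-\bar x^K|\le2\sum_{l=K}^kd_l\le\frac{Cd_K}{\alpha\mu}\le Cc_1R_0\le R_0/2.$$
By induction, all later averages stay within $R_0/2$ of $\bar x^K$.

Now (7) and (11) give $V_{k+1}\le(1-c\alpha\mu)V_k$ for all $k\ge K$. By (12), $\bar x^k$ converges to some $x^\star$, and
$$\|\mathbf x^k-\mathbf 1\otimes x^\star\|\le C\sqrt{V_k/(\alpha\mu)}\le Cc_1R_0(1-c\alpha\mu)^{k-K}.$$
This yields the stated estimate. Finally, $\nabla f(x^\star)=0$, so $f(x^\star)=f_*$. Since $x^\star$ is interior to $\mathcal B$, it is a local minimizer. ∎

We now show that these properties are not available from a noise schedule. For $m=1$, the method of [1] with any noise schedule has the form
$$x^{k+1}=x^k-\alpha\nabla f(x^k)+\mathbf n^k,\qquad x^0=0.\tag{13}$$
Let $\mathcal C_n(A)$ be the class of smooth functions on $\mathbb R^n$ with $C_0$-Lipschitz gradient and Hessian and with $f(0)-\inf f\le A$. On this class we take $\rho=C_0$ in Definition II.1.

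**Theorem III.3.** There is an absolute constant $C_0$ such that the following hold for (13) with $0<\alpha\le1/2$.

i) Let $(\mathbf n^k)$ be any random sequence in $\mathbb R^2$ whose law does not depend on $f$. There are $\epsilon,p>0$ such that, for every $N$, some $f\in\mathcal C_2(C_0)$ produces at least $N$ iterates that are not $\epsilon$-SOSPs with probability at least $p$.

ii) For every $n$ there is an $f\in\mathcal C_n(C_0n)$ with the following property. Let $0<\theta\le1/2$, and suppose $|\mathbf n^k|\le\frac\alpha2(1-\theta\alpha)^k$ for all $k$. Then every iterate with $k<(1+\theta/2)^{n-1}$ has $|\nabla f(x^k)|\ge1$ or $\lambda_{\min}(\nabla^2f(x^k))\le-1$.

The proof is in Section V.

**Remark 4.** For $f(x)=|x|^2/2$ we have $\mathbf n^k=x^{k+1}-(1-\alpha)x^k$. A schedule that gives linear convergence on this function must therefore decay geometrically, which is the situation in ii) up to rescaling. By contrast, for fixed $p$ and fixed small $\epsilon$, **FN-EXTRA** produces only $O(n\log^2 n)$ iterates that are not $\epsilon$-SOSPs on the function in ii).

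## IV. Proofs

### A. Proof of Lemma III.1

Define $\Phi(y)=\mathcal L(y)+\frac12\|R(y)\|_P^2$. Fix $k$, and write $y=y^k$, $R=R(y)$ and $y'=y-R$.

*One step.* For suitable admissible $H,H'$, we have $R(y')=A_HR$ and
$$\mathcal L(y')-\mathcal L(y)=-\langle R,\Sigma R\rangle+\tfrac12\langle R,\Sigma M_{H'}R\rangle.$$
Thus (5) with $\kappa=0$ gives $\Phi(y')\le\Phi(y)-\frac34\|R\|^2$.

The map $R$ is $2$-Lipschitz, $\|R(y')\|\le2\|R\|$ and $\|\mathbf n^k\|\le\sigma_k$. So adding the noise increases $\Phi$ by at most $C(\|R\|\sigma_k+\sigma_k^2)/g$. By Young's inequality, for an absolute constant $C_1$,
$$\Phi(y^{k+1})\le\Phi(y^k)-\tfrac12\|R\|^2+C_1\sigma_k^2/g^2.$$
Since $\varphi(t)\le\nu t$, we also have $\sigma_{k+1}^2\le(1-g)\sigma_k^2+m\nu^2\|R\|^2$. Set
$$\Psi_k=\Phi(y^k)+(C_1+1)\sigma_k^2/g^3.$$
By (2), $(C_1+1)m\nu^2/g^3\le1/4$. The first inequality in (7) follows.

*Comparison with $f$.* Let $\Gamma^2=\|B^+\mathbf r\|^2+\|\mathbf x^\perp\|^2$. Then $\Gamma^2\le2\|R\|^2/g$ and $5\Gamma^2\le\|R\|_P^2\le40\Gamma^2$. Substituting $B\boldsymbol\zeta=\mathbf r-2D\mathbf x-\alpha\nabla F(\mathbf x)$ into $\langle B\boldsymbol\zeta,\mathbf x\rangle=\langle B\boldsymbol\zeta,\mathbf x^\perp\rangle$ gives
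$$\mathcal L(y)=\alpha\big[F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf x^\perp\rangle\big]-\langle\mathbf x,D\mathbf x\rangle+\langle B^+\mathbf r,B\mathbf x\rangle.$$
The bracket differs from $f(\bar x)$ by at most $L\|\mathbf x^\perp\|^2/2$. Each of the other two terms is at most $\Gamma^2/2$ in absolute value. Therefore
$$\Gamma^2\le\Phi(y)-\alpha f(\bar x)\le22\Gamma^2,$$
which completes (7). At $k=0$, we have $\Gamma^2\le2\alpha^2\|(\nabla F(\mathbf x^0))^\perp\|^2/g$ and $\sigma_0=\nu\ell$. This gives the bound on $\Psi_0$.

*Proof of (8).* The first bound follows from $\|\mathbf x^\perp\|\le\Gamma$. Since $\bar r=\frac\alpha m\sum_i\nabla f_i(x_i)$, we have $|\nabla f(\bar x)|\le\|R\|/\alpha+L\|\mathbf x^\perp\|$, and the second follows. The third follows from $\|R(y^{k+1})\|\le3\|R\|+2\sigma_k$ and $\sigma_{k+1}\le\sigma_k+\sqrt m\,\nu\|R\|$. ∎

### B. Proof of Lemma III.2

Condition on $\mathcal F_t$ and fix all $\xi_i^k$ with $k\ge t+2$. The amplitudes at times $t$ and $t+1$ are $\mathcal F_t$-measurable and at least $s/2$. Thus $(\mathbf n^t,\mathbf n^{t+1})$ is uniform on a box with half-widths at least $s/(2\sqrt n)$. Let $Z$ be the set of its values for which $\sum_{k=t}^{t+\tau}a_k\le h$. We show that $Z$ is thin in one direction.

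**Step 1: The direction.** Let $H^*=\nabla^2F(\mathbf x^t)$ and $\gamma'=-\lambda_t\ge\gamma/2$. Let $\mathbf e=\mathbf 1\otimes e$, where $e$ is a unit eigenvector of $\frac1m\sum_i\nabla^2f_i(x_i^t)$ for $\lambda_t$. Define
$$\pi_1=-\alpha D^+H^*\mathbf e,\qquad\pi_2=\mathbf e-(W-\alpha H^*)\pi_1,\qquad Y=(\mathbf e,B\pi_1).$$
By (2), $\|\pi_1\|\le1$, $\|\pi_2\|\le3$ and $\|Y\|\le3/2$. Also $\pi=(\pi_1,\pi_2)\ne0$. Since $D\pi_1=-\alpha(H^*\mathbf e)^\perp$,
$$M_{H^*}Y=(-\alpha\gamma'\mathbf e,0).\tag{14}$$
The perturbations are chosen over two steps because the multiplier $\boldsymbol\zeta$ receives no noise of its own.

**Step 2: The difference of two runs.** Take two points of $Z$ that differ by $\theta\pi$, and mark the second run with a prime. For $t\le k\le t+\tau$, put
$$S_k=y^k-y'^k=(\mathbf u_k,\mathbf v_k),\qquad\delta_k=\max_i|s_i^k-s_i'^k|,$$
$$b_k=a_k+a_k',\qquad\eta_k=\alpha\rho b_k.$$
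Then $\sum_k\eta_k\le\alpha\gamma/100$. Let $H_k$ be the average of $\nabla^2F$ between $\mathbf x'^k$ and $\mathbf x^k$. For $k\ge t+2$,
$$S_{k+1}=A_{H_k}S_k+w_k,\qquad\|w_k\|\le\delta_k.$$
The norms of the blocks of $\alpha(H_{k+1}-H_k)$ have mean at most $\eta_k$ and maximum at most $\sqrt m\,\eta_k$.

To bound $\delta_k$, note that $|\varphi(r)-\varphi(r')|\le\nu(r+r')|r-r'|/\ell$ for $r,r'\ge0$. We have $|r_i^k|+|r_i'^k|\le\sqrt m\,b_k$ and $|r_i^k-r_i'^k|\le2\sqrt m\|S_k\|$. Moreover, $b_k^2/\ell^2\le\eta_k$, because $b_k\le\gamma/\rho\le\alpha\rho\ell^2$. With (2), this gives, for all $k$ in the window,
$$\delta_{k+1}^2\le(1-g)\delta_k^2+4c_0^2g^4\eta_k\|S_k\|^2.\tag{15}$$

**Step 3: A growing quadratic form.** Set $\kappa_{t+2}=\alpha\gamma/4$ and $\kappa_{k+1}=\kappa_k-10\eta_k$. Then $\alpha\gamma/8\le\kappa_k\le\alpha\gamma/4$ throughout. Define
$$N_k=M_{H_k}+\kappa_kI,\qquad q_k(S)=-\langle S,\Sigma N_kS\rangle-\|N_kS\|_P^2.$$
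The decrease of $\kappa_k$ will pay for the variation of the Hessian. Fix $t+2\le k<t+\tau$, drop the index from $N,\kappa,\eta,\delta,w$, and write $A=A_{H_k}$ and $U=NS_k$. We pass from $q_k(S_k)$ to $q_{k+1}(S_{k+1})$ in three stages.

*(a) The linear step.* We have $AS_k=(1+\kappa)S_k-U$ and $NA=AN$, and $\Sigma N$ is symmetric. Expanding gives
$$q_k(AS_k)-(1+\kappa)^2q_k(S_k)=\big\langle U,[2(1+\kappa)\Sigma-\Sigma N+(1+\kappa)^2P-A^\top PA]U\big\rangle.$$
By (5), the right side is at least $\frac32\|U\|^2$.

*(b) The difference in amplitude.* Since $\|NAS_k\|\le2\|U\|$ and $\|w\|\le\delta$, there is an absolute constant $C_2$ such that
$$q_k(S_{k+1})-q_k(AS_k)\ge-\frac Cg(\|U\|\delta+\delta^2)\ge-\tfrac14\|U\|^2-\frac{C_2\delta^2}{g^2}.$$

*(c) The change of form.* Write $S=S_{k+1}=(\mathbf u,\mathbf v)$ and $V=NS=AU+Nw$, so that $\|V\|\le2\|U\|+2\delta$. Put $G=\alpha(H_{k+1}-H_k)$ and $\hat G=\operatorname{diag}(G,0)$. Then $N_{k+1}=N+\hat G-10\eta I$, and
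$$
\begin{aligned}
q_{k+1}(S)-q_k(S)={}&10\eta\big(\langle S,\Sigma S\rangle+2\langle NS,PS\rangle\big)-\langle\mathbf u,G\mathbf u\rangle\\
&-2\langle V,P\hat GS\rangle-\|(\hat G-10\eta I)S\|_P^2.
\end{aligned}
$$
By (6), the first term is at least $5\eta\|S\|^2$.

For the second term, the second component of $V$ is $-B\mathbf u+\kappa\mathbf v$. Hence $\|\mathbf u^\perp\|^2\le4(\|V\|^2+\kappa^2\|S\|^2)/g$. Splitting $u_i=\bar u+u_i^\perp$ and using the two bounds on the blocks of $G$, we get
$$|\langle\mathbf u,G\mathbf u\rangle|\le2\eta\|S\|^2+\frac{8\sqrt m\,\eta}{g}\big(\|V\|^2+\kappa^2\|S\|^2\big).$$
The last two terms satisfy
$$2|\langle V,P\hat GS\rangle|\le\eta\|S\|^2+\frac{Cm\eta}{g^2}\|V\|^2,\qquad\|(\hat G-10\eta I)S\|_P^2\le\frac{Cm\eta^2}g\|S\|^2.$$
Since $\eta,\kappa\le c_0g^2/m$ by (4), it follows that
$$q_{k+1}(S)-q_k(S)\ge(2-Cc_0)\eta\|S\|^2-Cc_0(\|U\|^2+\delta^2).$$

Now set
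$$J_k=q_k(S_k)-(C_2+1)\delta_k^2/g^3.$$
The identity $(1+\kappa)S_k=S_{k+1}+U-w$ gives $\|S_k\|^2\le3(\|S_{k+1}\|^2+\|U\|^2+\delta^2)$. Adding (a)–(c) and using (15), we obtain
$$J_{k+1}-(1+\kappa_k)^2J_k\ge(\tfrac54-Cc_0)\|U\|^2+(g^{-2}-Cc_0)\delta^2+(2-Cc_0)\eta\|S_{k+1}\|^2\ge0.\tag{16}$$

**Step 4: The initial value.** We have $S_{t+1}=\theta(\pi_1,0)$ and $\delta_{t+1}=0$. By the choice of $\pi_2$,
$$S_{t+2}=\theta(Y+Y'),\qquad Y'=\big(\alpha(H^*-H_{t+1})\pi_1,\,0\big).$$
Both runs stay within $h$ of $\mathbf x^t$. Therefore $\|H_k-H^*\|\le\sqrt m\,\gamma$ and $\|(H_k-H^*)\mathbf e\|\le\gamma/200$. In particular, $\|Y'\|\le\sqrt m\,\alpha\gamma$.

Write $N=N_{t+2}$. By (14),
$$NY=(-\alpha\gamma'\mathbf e,0)+Y'',\qquad Y''=\tfrac14\alpha\gamma Y+\big(\alpha(H_{t+2}-H^*)\mathbf e,\,0\big).$$
Here $\|Y''\|\le\alpha\gamma$, so $\|NY\|\le3\alpha\gamma'$. Also,
$$-\langle Y,\Sigma NY\rangle\ge\alpha\gamma'-\alpha\gamma/4-\alpha\gamma/200\ge0.49\,\alpha\gamma'.$$
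Because $P$ vanishes on the consensus subspace,
$$q_{t+2}(Y+Y')\ge0.49\,\alpha\gamma'-6\alpha\gamma'\|Y'\|-2\|Y'\|^2-\frac{80}g\big(\|Y''\|+2\|Y'\|\big)^2.$$
By (4), the right side is at least $(0.49-Cc_0)\alpha\gamma'$. By (15), $\delta_{t+2}^2/g^3\le Cc_0^2\alpha\gamma\theta^2$. Hence
$$J_{t+2}\ge\alpha\gamma\theta^2/5.\tag{17}$$

**Step 5: Conclusion.** At time $k=t+\tau$, we have $\|\mathbf u_k\|\le2h$ and $\|\mathbf r^k-\mathbf r'^k\|\le2h$. Since $\mathbf r^k-\mathbf r'^k=(2D+\alpha H_k)\mathbf u_k+B\mathbf v_k$, it follows that $\|B\mathbf v_k\|\le6h$. Thus $J_{t+\tau}\le2\|S_{t+\tau}\|^2\le Ch^2/g$.

On the other hand, (16) and (17) give
$$J_{t+\tau}\ge(1+\alpha\gamma/8)^{2(\tau-2)}\alpha\gamma\theta^2/5.$$
Comparing the two bounds,
$$|\theta|\le Ch(g\alpha\gamma)^{-1/2}e^{-\alpha\gamma\tau/10}.$$
Apply Proposition II.2 with $|\pi|_1\le4m\sqrt n$, and integrate over the noise that was held fixed. ∎

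### C. Proof of Lemma III.3

First fix $\gamma\in(0,\gamma_0]$. Let $h=\gamma/(200\rho)$, $X=X(\gamma)$ and $T=\lceil C'\Lambda(\gamma)/(\alpha\gamma)\rceil$, where $C'\ge1$ will be chosen below. By (4), $T\ge2(t_0+1)$. Call $k\ge T$ *exceptional* if
$$\lambda_k\le-\gamma\qquad\text{and}\qquad\sum_{j=k-T+1}^ka_j<h/2.$$

*Looking backward.* Put $\vartheta_\tau=\nu h/\tau^2$, and suppose $k$ is exceptional. Let $\tau$ be the least integer in $[T,k]$ with $a_{k-\tau}\ge\vartheta_\tau$. It exists because $a_0\ge\nu\ell\ge\vartheta_k$. With $j=k-\tau$, minimality gives
$$\sum_{l=j+1}^ka_l\le h/2+\sum_{\tau'\ge T}\vartheta_{\tau'}\le h.$$
Set $t=j+1+t_0$. Then $k-t\ge\tau/2\ge2$ and $\lambda_t\le\lambda_k+\rho h\le-\gamma/2$. Thus an exceptional index can exist only if one of the events
$$\mathcal E_{j,\tau}=\Big\{a_j\ge\vartheta_\tau,\quad\lambda_t\le-\gamma/2,\quad\sum_{l=t}^{j+\tau}a_l\le h\Big\},\qquad t=j+1+t_0,$$
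occurs for some $j\ge0$ and $\tau\ge T$.

*Summing over all times.* The first two conditions in $\mathcal E_{j,\tau}$ are $\mathcal F_t$-measurable. By Proposition II.1, the first implies $\min_is_i^t\ge\nu\vartheta_\tau^2/(8m\ell)$. Lemma III.2 therefore gives
$$\mathbb P[\mathcal E_{j,\tau}]\le\mathbb P[a_j\ge\vartheta_\tau]\cdot\frac{Cm^2n\ell h}{\nu\vartheta_\tau^2\sqrt{g\alpha\gamma}}\,e^{-\alpha\gamma\tau/20}.$$
By Lemma III.1, $\sum_j\mathbb P[a_j\ge\vartheta_\tau]\le C\alpha\Delta/\vartheta_\tau^2$. This replaces the factor of the horizon in an ordinary union bound. Consequently,
$$\sum_{\tau\ge T}\sum_{j\ge0}\mathbb P[\mathcal E_{j,\tau}]\le\frac{Cm^2n}{\nu^5\sqrt{g\alpha\gamma}}\cdot\frac\ell h\cdot\frac{\alpha\Delta}{h^2}\sum_{\tau\ge T}\tau^8e^{-\alpha\gamma\tau/20}.$$

Each of $m$, $n$, $1/g$, $1/\nu$ and $1/(\alpha\gamma)$ is at most $X$. By (3), $\alpha\Delta/h^2\le CX$ and $(\ell/h)^2\le\alpha\Delta/(\nu h)^2\le CX^3$. The total is therefore at most $X^Ce^{-\alpha\gamma T/40}$. For a large enough absolute constant $C'$, this is at most $1/X\le p\alpha\gamma$.

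*All scales.* Sum over $\gamma=2^{-l}\gamma_0$, $l\ge0$. With probability at least $1-2p\alpha\gamma_0\ge1-p$, no index is exceptional at any of these scales. For a general $\gamma$, use the dyadic scale in $(\gamma/2,\gamma]$. By (4), its window has length at most $T(\gamma)$ when $C_*=4C'$, and its threshold $h/2$ is at least $\gamma/(800\rho)$. ∎

## V. Examples

This section proves Theorem III.3 by two explicit constructions. No numerical experiments are reported. Here $m=1$, and subscripts denote coordinates.

Fix smooth functions $b$ and $\chi$ as follows. The function $b$ is even and nondecreasing on $[0,\infty)$, equals $0$ on $[-1,1]$, and equals $1$ outside $(-2,2)$. The function $\chi\ge0$ has compact support, and $\chi(v)=v^2$ on $[-2,2]$.

### A. A Saddle Point That Arrives Late

We prove part i). Suppose first that, with positive probability, $\mathbf n^k$ does not tend to zero. Take $f(x)=|x|^2/2$. Since $\mathbf n^k=x^{k+1}-(1-\alpha)x^k$, there is an $\epsilon>0$ such that $|\nabla f(x^k)|>\epsilon$ infinitely often with positive probability.

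Now suppose $\mathbf n^k\to0$ almost surely. Let $b_+(u)=b(\max\{u,0\})$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,-2]$ and $\psi=1$ on $[-1,\infty)$. For $0<s\le1/3$, define
$$f^{(s)}(u,v)=G_s(u)+\tfrac12v^2-b_+(u)\chi(v),\qquad G_s'(u)=-s(1-\psi(u))+\psi(u)(u-3).$$
Start at $(-1/s,0)$. After translating this point to the origin, $f^{(s)}\in\mathcal C_2(C_0)$ with $C_0$ independent of $s$.

Fix a realization with $\mathbf n^k\to0$, and let $\tau_s$ be the first time at which $u\ge0$. For $u<0$ we have $-5\le G_s'\le-s$. Hence $\tau_s$ is finite, and $\tau_s\to\infty$ as $s\to0$.

Up to time $\tau_s$, the second coordinate obeys $v^{k+1}=(1-\alpha)v^k+\mathbf n_2^k$. The solution of this recursion does not depend on $s$ and tends to zero. So, as $s\to0$, the point $x^{\tau_s}$ approaches the segment $[0,5]\times\{0\}$, and all later perturbations tend to zero uniformly.

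For $u\ge-1$ the gradient does not depend on $s$. The unperturbed trajectory from $(u,0)$ in that segment is $(3+(1-\alpha)^l(u-3),0)$. It converges to $(3,0)$, near which $\partial_{vv}f^{(s)}=-1$. By continuity of finitely many steps, the number of iterates with $\lambda_{\min}(\nabla^2f^{(s)})\le-1$ tends to infinity as $s\to0$. This holds almost surely, so we may take $p=1/2$ and any $\epsilon<1/C_0$. ∎

### B. A Chain of Saddle Points

We prove part ii). Let
$$f(x)=\sum_{j=1}^n\Big(\tfrac12x_j^2-b(x_{j-1})\chi(x_j)\Big),$$
where $b(x_0)$ stands for $1$. The Hessian is tridiagonal, with uniformly bounded and uniformly Lipschitz entries. Hence $f\in\mathcal C_n(C_0n)$.

Consider any point with $|x_n|\le1$, and let $j$ be the first index with $|x_j|\le2$. Then $b(x_{j-1})=1$ and
$$\partial_jf=-x_j-b'(x_j)\chi(x_{j+1}),$$
where the last term is absent if $j=n$. The two terms have the same sign. So $|\partial_jf|\ge1$ if $|x_j|\ge1$, and $\partial_{jj}f=-1$ otherwise.

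It remains to bound $t_n$ from below, where $t_j$ is the first time at which $|x_j^k|>1$. Put $q=1-\theta\alpha\ge1-\alpha/2$. For $k<t_j$,
$$x_j^{k+1}=\big(1-\alpha+2\alpha b(x_{j-1}^k)\big)x_j^k+\mathbf n_j^k.$$
Let $j\ge2$ and $t=t_{j-1}$. For $k<t$ we have $b(x_{j-1}^k)=0$, and induction gives $|x_j^k|\le q^k$ for all $k\le t$. In particular, $t_j=\infty$ if $t=\infty$.

If $t<\infty$, a second induction gives $|x_j^k|\le(1+2\alpha)^{k-t}q^t$ for $t\le k\le t_j$. A finite $t_j$ must therefore satisfy $2\alpha(t_j-t)>\theta\alpha t$. Thus $t_j\ge(1+\theta/2)t_{j-1}$. Since $t_1\ge1$, we conclude that $t_n\ge(1+\theta/2)^{n-1}$. ∎

## VI. Conclusions and Discussion

The trade-off in [1] between accuracy, confidence and step-size can be removed by correcting the consensus bias and letting the iterates set the noise amplitude. The resulting recursion satisfies a second-order version of the summability inequality for gradient descent. Under a local Polyak–Łojasiewicz condition, it also takes all agents to one local minimizer at a linear rate. For constant-step gradient descent, a noise law independent of the objective cannot give the same uniform guarantee.

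The results assume exact gradients and a fixed symmetric mixing matrix. The absolute constants, the threshold $\gamma_0$ and the power of $\Lambda$ have not been optimized. It remains open whether the exchange of amplitudes can be dropped, and whether an accelerated time-invariant recursion satisfies an analogous inequality.

## References

[1] L. Qin, M. Cantoni, and Y. Pu, "Convergence analysis of noisy distributed gradient descent for non-convex optimization — saddle point escape," arXiv:2510.20246, 2025.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[4] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, 2020.

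[5] M. Hong, M. Razaviyayn, and J. D. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," *ICML*, 2018.

[6] L. Qin and Y. Pu, "Convergence analysis of EXTRA in non-convex distributed optimization," arXiv:2503.11104, 2025.

[7] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[8] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," *NeurIPS*, 2017.

[9] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points — online stochastic gradient for tensor decomposition," *COLT*, 2015.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," *ICML*, 2017.

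[11] C. Zhang and T. Li, "Escape saddle points by a simple gradient-descent based algorithm," *NeurIPS*, 2021.

[12] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, 2006.

[13] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments — Part II: Polynomial escape from saddle-points," *IEEE Trans. Signal Process.*, 2021.

[14] I. Tziotis, C. Caramanis, and A. Mokhtari, "Second order optimality in decentralized non-convex optimization via perturbed gradient tracking," *NeurIPS*, 2020.

[15] W. Xian and H. Huang, "Finding local minima efficiently in decentralized optimization," *NeurIPS*, 2023.

[16] Y. Wang and T. Başar, "Decentralized nonconvex optimization with guaranteed privacy and accuracy," *Automatica*, 2023.

[17] Y. Bo and Y. Wang, "Quantization avoids saddle points in distributed optimization," *Proc. Natl. Acad. Sci.*, 2024.

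[18] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," *ICML*, 2017.

[19] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[20] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, 1930.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
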